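\documentclass[12pt,a4paper]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\ha}{H^1_\alpha}
\newcommand{\haa}{H^2_\alpha}
\newcommand{\had}{H^{-1}_\alpha}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,dx\,dt}
\newcommand{\intq}{\int_0^T\!\!\int_0^1}
\newcommand{\intw}{\int_0^T\!\!\int_{1-\ep}^1}

\title[From internal to boundary control]{From internal to boundary control at the regular end of a degenerate wave equation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
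Consider the wave operator $\partial_t^2-\partial_x(x^\alpha\partial_x)$ on $(0,1)$, with $0<\alpha<2$ and initial data of finite energy. Ara\'ujo, Demarque and Viana proved that, if the control time $T$ is large enough, null controls supported in $(1-\ep,1)$ produce a Dirichlet null control at $x=1$ as $\ep\to0$. We give a short proof of this theorem and of the accompanying observability inequality with constant $C\ep^{-3}$. It rests on one multiplier identity and one estimate for an ordinary differential equation. It applies to every $T>4/(2-\alpha)$ and shows that the whole family of states converges strongly in $C([0,T];L^2(0,1))$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Fix $T>0$ and $\alpha\in(0,2)$, and let $Q=(0,T)\times(0,1)$. At the degenerate end $x=0$ we always impose $\B y=0$, where
\[
(\B y)(t)=\begin{cases}
y(t,0), & \alpha\in(0,1),\\
\lim\limits_{x\to0^+}x^\alpha y_x(t,x), & \alpha\in[1,2).
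\end{cases}
\]
For $\ep\in(0,1)$ put $\omega_\ep=(1-\ep,1)$ and $Q_\ep=(0,T)\times\omega_\ep$. We compare the problem with distributed control
\begin{equation}\label{dcp}
\begin{cases}
u_{\ep tt}-(x^\alpha u_{\ep x})_x=v_\ep\chi_{\omega_\ep} & \text{in } Q,\\
u_\ep(\cdot,1)=0,\quad \B u_\ep=0 & \text{in } (0,T),\\
u_\ep(0,\cdot)=u^0,\quad u_{\ep t}(0,\cdot)=u^1 & \text{in } (0,1),
\end{cases}
\end{equation}
and the problem with boundary control
\begin{equation}\label{bcp}
\begin{cases}
u_{tt}-(x^\alpha u_{x})_x=0 & \text{in } Q,\\
u(\cdot,1)=h,\quad \B u=0 & \text{in } (0,T),\\
u(0,\cdot)=u^0,\quad u_{t}(0,\cdot)=u^1 & \text{in } (0,1).
\end{cases}
\end{equation}
A function $v_\ep\in L^2(Q_\ep)$, or $h\in L^2(0,T)$, is a \emph{null control} if the corresponding solution and its time derivative vanish at $t=T$.

Zhang and Gao \cite{ZG17} found null controls for \eqref{bcp} when $T$ exceeds
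\[
T_\alpha=\frac{4}{2-\alpha};
\]
see \cite{ACL} for more general coefficients and \cite{Gueye} for controls at the degenerate end. Distributed controls were obtained in \cite{ZG18} for $\alpha<1$. That a boundary control can be recovered from controls in a thin boundary layer was shown by Fabre \cite{Fabre} for the classical wave equation. Parabolic versions appear in \cite{CPS,ADVheat}.

Ara\'ujo, Demarque and Viana \cite{ADV} proved the corresponding theorem for \eqref{dcp} and \eqref{bcp}. Following the Hilbert Uniqueness Method (HUM) of Lions \cite{Lions}, they take for $v_\ep$ a solution of the \emph{adjoint problem}
\begin{equation}\label{adj}
\begin{cases}
v_{tt}-(x^\alpha v_{x})_x=0 & \text{in } Q,\\
v(\cdot,1)=0,\quad \B v=0 & \text{in } (0,T),\\
v(0,\cdot)=v^0,\quad v_{t}(0,\cdot)=v^1 & \text{in } (0,1).
\end{cases}
\end{equation}
They establish an observability inequality on $Q_\ep$ with constant $C\ep^{-3}$, extract weak-$*$ limits $\varphi$ and $u$ of $\ep^3v_\ep$ and $u_\ep$, and show that $u$ solves \eqref{bcp} with the null control $h=-\frac13\varphi_x(\cdot,1)$. Their proof uses a chain of localized multiplier estimates, two boundary layer theorems from \cite{ADVreg}, the weak limits of two families of functionals, and an argument by contradiction. It also needs a regularity theorem, obtained from Bessel functions and Ingham's inequality. That theorem requires $T>\widetilde T_\alpha$, where $\widetilde T_\alpha\ge T_\alpha$, with strict inequality for $\alpha<4/3$. The authors leave open whether this extra time is needed.\footnote{We refer to the revised version of \cite{ADV}. An earlier version stated the theorems for $T>T_\alpha$.}

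The proof given here uses none of these intermediate results. It has three steps.
\begin{itemize}
\item The usual multiplier identity at $x=1$ is an inequality about the exponentials $e^{i\mu_nt}$ alone, where $\mu_n$ are the eigenfrequencies. It can therefore be applied again at every point $x$.
\item Each normalized eigenfunction satisfies $\int_{\omega_\ep}\phi_n^2\ge c\,\ep^3$, by two integrations by parts. With the first step, this is the observability inequality.
\item In the variable $r=(1-x)/\ep$, the control problem \eqref{dcp} becomes a linear equation $\Lambda_\ep c=d^\ep$ in a fixed sequence space, and \eqref{bcp} is the same equation at $\ep=0$. The operators $\Lambda_\ep$ are uniformly coercive and strongly continuous in $\ep$, so the solution is continuous in $\ep$.
\end{itemize}
We obtain all three main theorems of \cite{ADV} for every $T>T_\alpha$, with explicit constants and with strong convergence of the whole family. The argument is one-dimensional and, as in \cite{ADV}, the control region shrinks to the regular end $x=1$.

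The tools are classical. The multiplier identity is that of \cite{ACL}. We bound its time-boundary terms by Komornik's method \cite{Komornik}, as was done for this operator, with $\alpha\neq1$, in \cite[Theorem 4.1]{AMS}. For the link between multipliers and inequalities for exponentials see \cite{GLM}, and for the method of moments see \cite{AI}. With constant coefficients it is standard to apply Parseval's identity in $t$ for each $x$ and then bound the local mass of the sines \cite[Section 5.2.4.2]{Trelat}. The closest precedents for our use of this idea are the works on intervals shrinking to an interior point by Fabre and Puel \cite{FP}, for the string, and by Abdelli and Ben Aissa \cite{AB}, for the beam. Our contribution is to carry it out without formulas for the spectrum, and to replace the analysis of weak limits by the third step.

Section \ref{sec-pre} fixes the functional setting. Section \ref{sec-adj} contains the two estimates, and Section \ref{sec-main} the statements. The controls are constructed in Section \ref{sec-null} and their convergence is proved in Section \ref{sec-conv}. Section \ref{sec-obs} derives the observability inequality from Section \ref{sec-adj} alone.

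\section{Preliminaries}\label{sec-pre}

Data, controls and solutions are real. We write $L^2=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$.

\subsection{Functional spaces}

\begin{defn}
The space $\ha$ consists of the functions $w\in L^2$, locally absolutely continuous in $(0,1]$, such that $x^{\alpha/2}w'\in L^2$, $w(1)=0$ and, if $\alpha<1$, also $w(0)=0$. Its norm is $\|w\|_{\ha}=\|x^{\alpha/2}w'\|$. Its dual is $\had$, with pairing $\langle\cdot,\cdot\rangle$. We set $\haa=\{w\in\ha:\ x^\alpha w'\in H^1(0,1)\}$.
\end{defn}

By \cite[Propositions 2.2 and 2.5]{ACL}, we have $\|w\|\le2\|w\|_{\ha}$ on $\ha$, so our norm is equivalent to that of \cite{ADV}, and
\begin{equation}\label{zero}
xw^2,\quad x^{1+\alpha}(w')^2,\quad x^\alpha ww'\ \longrightarrow\ 0\quad\text{as } x\to0^+,\qquad\text{for } w\in\haa .
\end{equation}
Moreover $w(x)^2\le\|w\|_{\ha}^2\int_x^1s^{-\alpha}ds$, and the right side is integrable on $(0,1)$. The Arzel\`a--Ascoli theorem and dominated convergence then show that $\ha\hookrightarrow L^2$ is compact. Hence $L^2$ has an orthonormal basis $(\phi_n)_{n\ge1}$ in $\haa\cap C^\infty((0,1])$ with
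\[
-(x^\alpha\phi_n')'=\mu_n^2\phi_n,\qquad \mu_n\ge\tfrac12 .
\]
If $w$ has coefficients $w_n$ in this basis, then $\|w\|^2_{H^{\pm1}_\alpha}=\sum_{n\ge1}\mu_n^{\pm2}w_n^2$.

\subsection{Well-posedness results}

Consider
\begin{equation}\label{gen}
y_{tt}-(x^\alpha y_x)_x=f,\qquad y(\cdot,1)=h,\qquad \B y=0,\qquad (y,y_t)|_{t=0}=(y^0,y^1),
\end{equation}
where $f\in L^1(0,T;L^2)$ and $h\in L^2(0,T)$.

\begin{defn}
Let $h=0$ and $(y^0,y^1)\in\ha\times L^2$. A \emph{weak solution} of \eqref{gen} is a function $y\in C([0,T];\ha)\cap C^1([0,T];L^2)$ with these initial values such that, for all $w\in\ha$,
\[
\frac{d}{dt}(y_t,w)+\int_0^1x^\alpha y_xw'\,dx=(f,w)\quad\text{in }\mathcal D'(0,T).
\]
\end{defn}

The weak solution exists, is unique, and depends continuously on $(y^0,y^1,f)$, as does its trace $y_x(\cdot,1)\in L^2(0,T)$. For $f=0$ this is in \cite[Section 3.1 and Lemma 3.2]{ACL}, and Duhamel's formula gives the general case.

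\begin{defn}
Let $(y^0,y^1)\in L^2\times\had$. A \emph{solution by transposition} of \eqref{gen} is a function $y\in L^\infty(0,T;L^2)$ such that, for all $F\in L^1(0,T;L^2)$,
\begin{equation}\label{trans}
\intq yF\dd=-(y^0,\theta_t(0))+\langle y^1,\theta(0)\rangle+\intq f\theta\dd-\int_0^Th(t)\theta_x(t,1)\,dt .
\end{equation}
Here $\theta$ is the weak solution of $\theta_{tt}-(x^\alpha\theta_x)_x=F$ with homogeneous boundary conditions and $\theta(T)=\theta_t(T)=0$.
\end{defn}

The right side of \eqref{trans} is a bounded functional of $F$, so this solution also exists and is unique.

\begin{rem}
The last term of \eqref{trans} is printed with a plus sign in \cite{ADV}, which amounts to replacing $h$ by $-h$. Integration by parts gives the minus sign, and this is the sign that agrees with the formula $h=-\frac13\varphi_x(\cdot,1)$ in \cite[Theorem 4.3]{ADV}.
\end{rem}

\subsection{Expansion in eigenfunctions}

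For both kinds of solution, $y_n=(y,\phi_n)$ solves
\begin{equation}\label{ode}
y_n''+\mu_n^2y_n=q_n:=(f,\phi_n)-\phi_n'(1)h,\qquad y_n(0)=y^0_n,\quad y_n'(0)=y_n^1 .
\end{equation}
For a weak solution, take $w=\phi_n$. For a solution by transposition, take $F=\eta(t)\phi_n$. Then $\theta=\sigma(t)\phi_n$, with $\sigma''+\mu_n^2\sigma=\eta$ and $\sigma(T)=\sigma'(T)=0$, and \eqref{trans} reads
\[
\int_0^Ty_n\eta\,dt=-y_n^0\sigma'(0)+y_n^1\sigma(0)+\int_0^Tq_n\sigma\,dt .
\]
The solution of \eqref{ode} satisfies the same identity for every $\eta$, so it equals $y_n$.

From now on $n$ ranges over $\mathbb Z\setminus\{0\}$, with $\mu_{-n}=-\mu_n$ and $\phi_{-n}=\phi_n$. Let $\ell$ be the real Hilbert space of square summable complex sequences with $c_{-n}=\overline{c_n}$, and $(c,d)_\ell=\sum c_n\overline{d_n}$. In terms of $Z_n=y_n'+i\mu_ny_n$, equation \eqref{ode} becomes
\begin{equation}\label{duh}
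Z_n(t)=e^{i\mu_nt}\Big(Z_n(0)+\int_0^te^{-i\mu_ns}q_n(s)\,ds\Big),
\end{equation}
and at each time
\begin{equation}\label{norms}
\sum|Z_n|^2=2\big(\|y\|_{\ha}^2+\|y_t\|^2\big),\qquad
\sum\frac{|Z_n|^2}{\mu_n^2}=2\big(\|y\|^2+\|y_t\|_{\had}^2\big).
\end{equation}

Put $\Y=C([0,T];L^2)\cap C^1([0,T];\had)$. By \eqref{ode}, the solutions of \eqref{adj} with data in $L^2\times\had$ are exactly the functions
\begin{equation}\label{series}
v=\sum a_ne^{i\mu_nt}\phi_n\in\Y,\quad a\in\ell,\qquad\text{and}\qquad \|v(t)\|^2+\|v_t(t)\|_{\had}^2=2\|a\|_\ell^2 .
\end{equation}
Such a $v$ is a weak solution when its energy
\[
E=\frac12\int_0^1(v_t^2+x^\alpha v_x^2)\,dx=\sum\mu_n^2|a_n|^2
\]
is finite. In that case $v_x(t,1)=\sum a_n\phi_n'(1)e^{i\mu_nt}$ in $L^2(0,T)$, by continuity of the trace.

\section{Homogeneous adjoint system}\label{sec-adj}

The first estimate concerns the factors $e^{i\mu_nt}$ in \eqref{series}.

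\begin{lem}\label{lem-time}
We have $\phi_n'(1)^2=(2-\alpha)\mu_n^2$ for all $n$, and
\begin{equation}\label{riesz}
(T-T_\alpha)\|c\|_\ell^2\le\int_0^T\Big|\sum c_ne^{i\mu_nt}\Big|^2dt\le(T+T_\alpha)\|c\|_\ell^2\qquad\text{for all } c\in\ell .
\end{equation}
\end{lem}

\begin{proof}
Let $v$ be a finite sum of the form \eqref{series}, and let $\rho=v_t^2+x^\alpha v_x^2$. The equation gives
\[
(x\rho)_x=v_t^2+(1-\alpha)x^\alpha v_x^2+2(xv_tv_x)_t,\qquad
(x^\alpha vv_x)_x=x^\alpha v_x^2-v_t^2+(vv_t)_t .
\]
Add $\alpha/2$ times the second identity to the first and integrate over $(0,1)$. By \eqref{zero},
\[
v_x(t,1)^2=(2-\alpha)E+2X'(t),\qquad X=\Big(v_t,\ xv_x+\frac\alpha4v\Big).
\]
Since $2(xv_x,v)=-\|v\|^2$ and $x^2\le x^\alpha$,
\[
\Big\|xv_x+\frac\alpha4v\Big\|^2=\|xv_x\|^2-\frac\alpha4\Big(1-\frac\alpha4\Big)\|v\|^2\le\|v\|_{\ha}^2 .
\]
Thus $|X|\le E$, and for every $\tau>0$
\begin{equation}\label{mult}
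\Big|\int_0^\tau v_x(t,1)^2\,dt-(2-\alpha)\tau E\Big|\le4E .
\end{equation}

First take $v=\cos(\mu_nt)\phi_n$, for which $E=\mu_n^2/2$. Dividing \eqref{mult} by $\tau$ and letting $\tau\to\infty$ gives $\phi_n'(1)^2=(2-\alpha)\mu_n^2$. Next, for finitely supported $c\in\ell$, take $a_n=c_n/\phi_n'(1)$. Then $v_x(t,1)=\sum c_ne^{i\mu_nt}$ and $(2-\alpha)E=\|c\|_\ell^2$, so \eqref{mult} with $\tau=T$ is \eqref{riesz}. The general case follows by density.
\end{proof}

The second estimate concerns the factors $\phi_n$. For $\ep\in[0,1)$ and $r\in[0,1]$ define
\[
\psi_n^\ep(r)=-\int_0^r\phi_n'(1-\ep s)\,ds=
\begin{cases}
\ep^{-1}\phi_n(1-\ep r), & \ep>0,\\
-r\phi_n'(1), & \ep=0,
\end{cases}
\qquad m_n^\ep=\|\psi_n^\ep\| .
\]
For each $n$, the map $\ep\mapsto\psi_n^\ep\in L^2$ is continuous on $[0,1)$. Also
\begin{equation}\label{mass}
(m_n^\ep)^2=\frac1{\ep^3}\int_{1-\ep}^1\phi_n^2\,dx\quad(\ep>0),\qquad (m_n^0)^2=\frac{2-\alpha}{3}\,\mu_n^2 .
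\end{equation}

\begin{lem}\label{lem-space}
For all $n$ and all $\ep\in[0,1)$,
\[
\frac{2-\alpha}{42}\le(m_n^\ep)^2\le\frac{\mu_n^2}{(1-\ep)^{2\alpha}} .
\]
\end{lem}

\begin{proof}
By continuity we may assume $\ep>0$. Drop the index $n$ and let $p=x^\alpha(\phi')^2+\mu^2\phi^2$, so that $p(1)=(2-\alpha)\mu^2$. The eigenvalue equation gives
\[
p'=-\alpha x^{\alpha-1}(\phi')^2\le0,\qquad (x^\alpha p)'=\alpha\mu^2x^{\alpha-1}\phi^2\ge0 .
\]
(This is the classical Sonin--P\'olya monotonicity.) Hence $x^\alpha p\le p(1)\le p$ on $(0,1]$. The first inequality gives $(\phi')^2\le x^{-2\alpha}p(1)$. Therefore $(m^\ep)^2\le\frac13(1-\ep)^{-2\alpha}p(1)$, which implies the upper bound.

For the lower bound, write $p=2\mu^2\phi^2+(x^\alpha\phi\phi')'$. Multiply by $\zeta^2$, where $\zeta=x-1+\ep$, and integrate by parts twice over $\omega_\ep$. There are no boundary terms, because $\zeta(1-\ep)=\phi(1)=0$. We get
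\[
\frac{\ep^3}{3}(2-\alpha)\mu^2\le\int_{1-\ep}^1\zeta^2p\,dx=\int_{1-\ep}^1\big(2\mu^2\zeta^2+(x^\alpha\zeta)'\big)\phi^2\,dx .
\]
On $\omega_\ep$ we have $0\le\zeta\le x\le1$, so $(x^\alpha\zeta)'\le1+\alpha\le3\le12\mu^2$. The right side is therefore at most $14\mu^2\ep^3(m^\ep)^2$.
\end{proof}

\section{Statements of the main results}\label{sec-main}

In the rest of the paper $\alpha\in(0,2)$, $T>T_\alpha$, and
\[
K=\frac{84}{(2-\alpha)(T-T_\alpha)} .
\]
The following statements contain Theorems 4.1, 4.2 and 4.3 of \cite{ADV}, in that order.

\begin{thm}\label{th-obs}
Let $T>T_\alpha$ and $\ep\in(0,1)$. For all $(v^0,v^1)\in L^2\times\had$, the solution of \eqref{adj} satisfies
\[
\|v^0\|^2+\|v^1\|_{\had}^2\le\frac K{\ep^3}\intw v^2\dd .
\]
\end{thm}

\begin{thm}\label{th-int}
Let $T>T_\alpha$, $\ep\in(0,1)$ and $(u^0,u^1)\in\ha\times L^2$, and put $N=(\|u^0\|_{\ha}^2+\|u^1\|^2)^{1/2}$. There is a solution $v_\ep\in\Y$ of \eqref{adj}, with data $(v_\ep^0,v_\ep^1)\in L^2\times\had$, such that the weak solution of \eqref{dcp} satisfies $u_\ep(T)=u_{\ep t}(T)=0$. It is the null control of least norm in $L^2(Q_\ep)$, and
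\begin{gather}
-(v_\ep^0,u^1)+\langle v_\ep^1,u^0\rangle=\intw v_\ep^2\dd,\label{ident}\\
\big(\|v_\ep^0\|^2+\|v_\ep^1\|_{\had}^2\big)^{1/2}\le\frac{KN}{\ep^3},\qquad \intw v_\ep^2\dd\le\frac{KN^2}{\ep^3}.\label{cost}
\end{gather}
\end{thm}

Minimality determines $v_\ep$ on $Q_\ep$, and then on $Q$ by Theorem \ref{th-obs}. The main result describes its limit.

\begin{thm}\label{th-lim}
Let $T>T_\alpha$ and $(u^0,u^1)\in\ha\times L^2$. Let $(u_\ep,v_\ep)$ be as in Theorem \ref{th-int}, and put $\varphi_\ep=\ep^3v_\ep$. There are a weak solution $\varphi$ of \eqref{adj} and a function $u\in\Y$ with the following properties.
\begin{enumerate}
\item[(a)] The function $u$ is the solution by transposition of \eqref{bcp} with
\[
h=-\tfrac13\varphi_x(\cdot,1)\in L^2(0,T),
\]
and $u(T)=u_t(T)=0$. Moreover, $h$ is the null control of least norm in $L^2(0,T)$.
\item[(b)] As $\ep\to0$, we have $\varphi_\ep\to\varphi$ and $u_\ep\to u$ strongly in $\Y$, and hence in $L^\infty(0,T;L^2)$. In addition, $\ep^2v_\ep(t,1-\ep r)\to3r\,h(t)$ in $L^2(Q)$.
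\end{enumerate}
\end{thm}

\section{Proof of Theorems \ref{th-int} and \ref{th-lim}}\label{sec-null}

We solve the two control problems by one construction, in which $\ep$ ranges over $[0,1)$. For finitely supported $c\in\ell$ put
\[
(S_\ep c)(t,r)=\sum c_ne^{i\mu_nt}\,\frac{\psi_n^\ep(r)}{m_n^\ep},\qquad (t,r)\in Q .
\]
Apply \eqref{riesz} for each fixed $r$ and integrate in $r$. This gives
\begin{equation}\label{frame}
(T-T_\alpha)\|c\|_\ell^2\le\|S_\ep c\|_{L^2(Q)}^2\le(T+T_\alpha)\|c\|_\ell^2 .
\end{equation}
So $S_\ep$ extends to a bounded operator $\ell\to L^2(Q)$, and $\Lambda_\ep=S_\ep^*S_\ep$ is invertible with $\|\Lambda_\ep^{-1}\|\le(T-T_\alpha)^{-1}$. The adjoint is
\begin{equation}\label{star}
(S_\ep^*g)_n=\frac1{m_n^\ep}\intq g(t,r)\,e^{-i\mu_nt}\psi_n^\ep(r)\,dr\,dt .
\end{equation}

To a function $g\in L^2(Q)$ we associate a control:
\begin{equation}\label{ctrl}
\begin{aligned}
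&\ep^{-2}g\Big(t,\frac{1-x}\ep\Big)\ \text{ on } Q_\ep &&\text{in problem \eqref{dcp}, if } \ep>0,\\
&h(t)=\int_0^1r\,g(t,r)\,dr &&\text{in problem \eqref{bcp}, if } \ep=0 .
\end{aligned}
\end{equation}
In both cases the forcing term in \eqref{ode} is $q_n(t)=\int_0^1g(t,r)\psi_n^\ep(r)\,dr$. Let $z_n=u_n^1+i\mu_nu_n^0$, so that $z\in\ell$ and $\|z\|_\ell=\sqrt2N$. By \eqref{duh} and \eqref{star}, the controlled state is given by
\begin{equation}\label{state}
Z_n(t)=e^{i\mu_nt}\Big(z_n+m_n^\ep\,\big[S_\ep^*(\chi_{(0,t)}g)\big]_n\Big),
\end{equation}
where $\chi_{(0,t)}$ acts in the time variable. Thus $g$ gives a null control if and only if
\begin{equation}\label{moment}
S_\ep^*g=d^\ep,\qquad\text{where } d_n^\ep=-z_n/m_n^\ep .
\end{equation}
By Lemma \ref{lem-space}, division by $m_n^\ep$ is bounded on $\ell$. We may therefore define
\begin{equation}\label{def}
c^\ep=\Lambda_\ep^{-1}d^\ep,\qquad g_\ep=S_\ep c^\ep,\qquad a_n^\ep=\frac{c_n^\ep}{m_n^\ep},\qquad \varphi_\ep=\sum a_n^\ep e^{i\mu_nt}\phi_n .
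\end{equation}
Then $g_\ep$ solves \eqref{moment}. It is the solution of least norm, because it is orthogonal to $\ker S_\ep^*$. Let $u_\ep$ be the state that it produces. At $\ep=0$ we write $u$ and $\varphi$ for $u_\ep$ and $\varphi_\ep$.

\begin{proof}[Proof of Theorem \ref{th-int}]
Let $\ep>0$. By \eqref{def}, $g_\ep(t,r)=\ep^{-1}\varphi_\ep(t,1-\ep r)$, so the associated null control is $v_\ep=\ep^{-3}\varphi_\ep$. The correspondence \eqref{ctrl} is a bijection $L^2(Q)\to L^2(Q_\ep)$ that multiplies squared norms by $\ep^{-3}$. Hence $v_\ep$ has least norm, and
\[
\intw v_\ep^2\dd=\ep^{-3}\|S_\ep c^\ep\|_{L^2(Q)}^2=\ep^{-3}(c^\ep,d^\ep)_\ell=\ep^{-3}\sum a_n^\ep\,(-u_n^1+i\mu_nu_n^0).
\]
This is \eqref{ident}. Using Lemma \ref{lem-space} twice and the bound on $\Lambda_\ep^{-1}$, we find
\[
\|a^\ep\|_\ell\le\frac{42\,\|z\|_\ell}{(2-\alpha)(T-T_\alpha)}=\frac{KN}{\sqrt2}.
\]
By \eqref{series}, this is the first estimate in \eqref{cost}. The second follows from it by \eqref{ident} and the Cauchy--Schwarz inequality.
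\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lim}\,(a)]
Let $\ep=0$. By \eqref{mass}, $\sum\mu_n^2|a_n^0|^2=\frac3{2-\alpha}\|c^0\|_\ell^2$ is finite. So $\varphi$ is a weak solution of \eqref{adj}, and
\[
g_0(t,r)=-r\sum a_n^0\phi_n'(1)e^{i\mu_nt}=-r\,\varphi_x(t,1).
\]
The associated null control is $h=-\varphi_x(\cdot,1)\int_0^1r^2\,dr=-\frac13\varphi_x(\cdot,1)$, and $g_0=3rh$. Any other null control $\tilde h$ is associated with $3r\tilde h$, which then solves \eqref{moment}. The minimality of $g_0$ gives $\|h\|_{L^2(0,T)}\le\|\tilde h\|_{L^2(0,T)}$.
\end{proof}

Part (b), together with the regularity $u\in\Y$, is proved in the next section.

\section{Passage to the limit}\label{sec-conv}

We show that everything in \eqref{def} depends continuously on $\ep$. Recall that a family of operators $B_s$ is \emph{strongly continuous} if $s\mapsto B_sw$ is continuous for each $w$. If the family is uniformly bounded, it suffices to check this for $w$ in a set with dense span. In that case $s\mapsto B_sw_s$ is continuous whenever $s\mapsto w_s$ is.

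For example, let $b_n(s)=\overline{b_{-n}(s)}$ be continuous in $s$ for each $n$, and bounded uniformly in $n$ and $s$. Then multiplication by $(b_n(s))$ is strongly continuous on $\ell$, as one checks on finitely supported sequences. We call this a \emph{diagonal family}.

\begin{lem}\label{lem-cont}
The families $S_\ep$ and $S_\ep^*$ are strongly continuous on $[0,1)$. The maps $\ep\mapsto a^\ep\in\ell$ and $\ep\mapsto g_\ep\in L^2(Q)$ are continuous on $[0,1)$.
\end{lem}

\begin{proof}
Both families are uniformly bounded by \eqref{frame}. Each unit vector $\psi_n^\ep/m_n^\ep\in L^2$ is continuous in $\ep$, so $S_\ep c$ is continuous in $\ep$ for finitely supported $c$. For $S_\ep^*$ it suffices to take $g=\eta(t)\xi(r)$, with $\eta\in L^2(0,T)$ and $\xi\in L^2$. Then
\[
(S_\ep^*g)_n=\Big(\xi,\frac{\psi_n^\ep}{m_n^\ep}\Big)\,\hat\eta_n,\qquad \hat\eta_n=\int_0^T\eta(t)e^{-i\mu_nt}\,dt .
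\]
Here $\hat\eta\in\ell$, by duality from the upper bound in \eqref{riesz}, and the first factor defines a diagonal family. This proves the first assertion, and shows that $\Lambda_\ep$ is strongly continuous.

By Lemma \ref{lem-space}, the numbers $1/m_n^\ep$ also define a diagonal family, so $d^\ep$ is continuous in $\ep$. As $\ep\to\delta\in[0,1)$, we therefore have
\[
(T-T_\alpha)\|c^\ep-c^\delta\|_\ell\le\|d^\ep-\Lambda_\ep c^\delta\|_\ell\longrightarrow\|d^\delta-\Lambda_\delta c^\delta\|_\ell=0 .
\]
Hence $c^\ep$ is continuous, and so are $a^\ep=(c_n^\ep/m_n^\ep)$ and $g_\ep=S_\ep c^\ep$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lim}\,(b)]
By Lemma \ref{lem-cont}, $a^\ep\to a^0$ in $\ell$. By \eqref{series}, this means that $\varphi_\ep\to\varphi$ in $\Y$. Likewise $\ep^2v_\ep(t,1-\ep r)=g_\ep\to g_0=3rh$ in $L^2(Q)$.

For the states, take $g=g_\ep$ in \eqref{state} and divide by $|\mu_n|$. The map $(\ep,t)\mapsto\chi_{(0,t)}g_\ep\in L^2(Q)$ is continuous, and hence so is $(\ep,t)\mapsto S_\ep^*(\chi_{(0,t)}g_\ep)\in\ell$. On the rectangle $[0,\frac12]\times[0,T]$ the factors
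\[
\frac{e^{i\mu_nt}}{|\mu_n|}\qquad\text{and}\qquad\frac{e^{i\mu_nt}\,m_n^\ep}{|\mu_n|}
\]
define diagonal families, by the upper bound in Lemma \ref{lem-space}. So $(Z_n(t)/|\mu_n|)\in\ell$ is a continuous function of $(\ep,t)$. By \eqref{norms}, the map
\[
(\ep,t)\longmapsto\big(u_\ep(t),u_{\ep t}(t)\big)\in L^2\times\had
\]
is continuous on the rectangle, and therefore uniformly continuous. Thus $u\in\Y$ and $u_\ep\to u$ in $\Y$.
\end{proof}

\section{Proof of Theorem \ref{th-obs}}\label{sec-obs}

\begin{proof}
By density we may assume that $v$ is a finite sum of the form \eqref{series}. Apply \eqref{riesz} for each fixed $x\in\omega_\ep$ and integrate in $x$. By \eqref{mass} and Lemma \ref{lem-space},
\[
\frac1{\ep^3}\intw v^2\dd\ge(T-T_\alpha)\sum(m_n^\ep)^2|a_n|^2\ge\frac2K\|a\|_\ell^2=\frac1K\big(\|v^0\|^2+\|v^1\|_{\had}^2\big).\qedhere
\]
\end{proof}

\end{document}
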